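# Query Complexity and Critical Batch Size of Gradient-Free Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers that only evaluate the target density slow down with the dimension $d$ and the condition number $\kappa$, and in experiments their parallel speedup levels off at about $d$ processors. We prove lower bounds that account for both effects. With $b$ exact evaluations per round, sampling a centered Gaussian takes $\Theta((1+d/b)\sqrt\kappa\log d)$ rounds, for all $b\le d^{2-\beta}$ with fixed $\beta>0$ and all $\kappa$ up to a small power of $d$. For arbitrary $\kappa\ge2$, at least $\Omega(\min\{d\sqrt\kappa,d^2\})$ evaluations are needed. The bounds hold for all adaptive randomized algorithms, even when the mode is known. They also settle the gradient-free complexity of general log-concave sampling at fixed condition number: it is $\Theta(d\log d)$, and random walk Metropolis is optimal.

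## 1 Introduction

Many Bayesian models come with a likelihood that can be evaluated but not differentiated, such as a simulator or a numerical solver. Inference then relies on gradient-free samplers. The standard one is random walk Metropolis, which needs $\tilde O(\kappa d)$ evaluations on strongly log-concave targets (Andrieu et al., 2024).

Parallel evaluation can reduce the running time. Grazzi and Zanella (2025) prove a linear speedup with up to order $\sqrt d$ processors, and report that the gains of their methods stop at order $d$ processors.

It is natural to ask how much of this cost is inherent. A gradient can be assembled from $O(d)$ values, but a sampler need not assemble gradients. Counting bits gives no lower bound, because each answer is a real number. Lower bounds for optimization do not apply when the mode is known. To our knowledge, no lower bound for this problem was superlinear in $d$ or multiplied $d$ by a growing function of $\kappa$.

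**Contributions.** We analyze algorithms that receive exact values and have unlimited computation.

- We prove that $\Omega(d\sqrt\kappa\log d)$ evaluations are necessary for $\kappa\le d^{1/200}$. This is tight for Gaussians. At fixed $\kappa$ it is tight for all strongly log-concave targets.
- We show that the critical batch size for Gaussians is $\Theta(d)$. The optimal speedup is linear up to this point and then stays flat up to $b=d^{2-\beta}$.
- For every $\kappa\ge2$ we prove the bound $\Omega(\min\{d\sqrt\kappa,d^2\})$. One sample from an ill-conditioned Gaussian thus costs as much, up to a constant, as reading its whole precision matrix.

## 2 Related Work

The closest work is by Chewi et al. (2024). They show that sampling Gaussians requires $\Omega(\min\{\sqrt\kappa,d\})$ *gradient* queries, and $\Omega(\sqrt\kappa\log d)$ once $d$ exceeds a power of $\kappa$. We strengthen both bounds by a factor $d$ for scalar queries. Our second proof borrows their idea that samples reveal the trace of the covariance. Their arguments, like those of Simchowitz et al. (2018) and Braverman et al. (2020), use that a query reveals an entire matrix-vector product. Scalar queries lack this structure.

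For general linear measurements, Kacham and Woodruff (2023) show that low-rank matrix recovery needs $\Omega(\log d/\log\log d)$ rounds of $d^{2-\beta}$ measurements. Rademacher and Vempala (2008) prove a nearly quadratic lower bound for volume computation, with an oracle whose answers are discrete.

On the algorithmic side, Pozza and Zanella (2026) give gradient-free samplers with polynomial parallel speedup. Chen et al. (2026) obtain nearly linear dependence on $d$ from stochastic values and expect that sublinear dependence is impossible. We confirm this even for exact values. With gradients the picture differs: $d^{o(1)}$ queries suffice at $\kappa=2$ (OpenAI, 2026). See also Zhou and Suzuki (2026) on that model.

## 3 Setup

### 3.1 Sampling Problem

The target is $\pi\propto e^{-f}$ on $\mathbb R^d$.

**Assumption 1.** The function $f$ is twice differentiable, $\nabla f(0)=0$, and $I\preceq\nabla^2f\preceq\kappa I$.

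The *Gaussian targets* are those with $f(x)=\frac12x^\top Ax$. We write $\mathbb S^d$ for the real symmetric matrices with the Frobenius inner product, and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants.

### 3.2 Algorithm

An algorithm with batch size $b$ and $r$ rounds has the following form.

> 1. For $i=1,\dots,r$: choose $b$ points from the earlier answers and a random seed, and receive the values of $f$ at these points.
> 2. Output a point $X\in\mathbb R^d$.

All choices are arbitrary measurable functions. The algorithm is *valid* for a class if the law of $X$ is within total variation distance $1/2$ of the target, for every target in the class.

**Definition 1.** Let $T(b)$ be the least number of rounds of a valid algorithm for Gaussian targets. Define $T_{\rm all}(b)$ likewise for all targets satisfying Assumption 1.

Thus $T(1)$ is the query complexity, and $T_{\rm all}(b)\ge T(b)\ge T(1)/b$. By Markov's inequality, lower bounds extend to the expected number of rounds at accuracy $1/4$.

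**A stronger oracle.** In the lower bounds, a query may be any $M\in\mathbb S^d$, with answer $\langle M,A\rangle$. A function value is the case $M=xx^\top/2$. A gradient consists of $d$ such queries.

### 3.3 Posterior

We will draw the target at random and fix the seed. We may assume that the $m=rb$ queries are orthonormal. Indeed, Gram–Schmidt loses no information, and a redundant query can be replaced by a new direction.

**Lemma 1.** Let $S$ have density $p$ on an $N$-dimensional Euclidean space. Let $y_s=\langle M_s,S\rangle$, where $M_1,\dots,M_N$ are orthonormal and $M_s$ is a measurable function of $y_1,\dots,y_{\min\{s-1,m\}}$. Given $y_1,\dots,y_m$, the density of $S$ on the affine space consistent with these answers is proportional to $p$. If $S$ is standard Gaussian, then $y_1,\dots,y_N$ are independent standard Gaussians.

*Proof.* The map $S\mapsto y$ is a bijection, with inverse $\sum_sy_sM_s$. The direction $M_1$ is fixed, and on each hyperplane $\{y_1=\text{const}\}$ the remaining map has the same adaptive form in dimension $N-1$. By induction and Fubini's theorem, the map preserves Lebesgue measure. Hence $y$ has density $p(\sum_sy_sM_s)$, which gives both claims. ∎

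## 4 Main Results

**Theorem 1.** Fix $\beta\in(0,1/2]$. For all sufficiently large $d$, all $2\le\kappa\le d^{\beta/100}$ and all $1\le b\le d^{2-\beta}$,
$$T(b)=\Theta\Big(\Big(1+\frac db\Big)\sqrt\kappa\,\log d\Big),$$
with constants that depend only on $\beta$.

**Theorem 2.** For all sufficiently large $d$ and all $\kappa\ge2$,
$$T(1)\ge c\min\{d\sqrt\kappa,\ d^2\}.$$

Both lower bounds hold for the stronger oracle. They are proved in Appendices A and B.

For fixed $\kappa$, Andrieu et al. (2024) show that random walk Metropolis, started from $\mathcal N(0,I/\kappa)$ with proposal variance of order $1/(\kappa d)$, reaches constant accuracy in $O(d\log d)$ steps under Assumption 1. Together with Theorem 1, this gives the following.

**Corollary.** For every fixed $\kappa\ge2$, we have $T_{\rm all}(1)=\Theta(d\log d)$.

## 5 Large Batch Sampling

**Speedup and its saturation.** In the range of Theorem 1, the best possible speedup is
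$$T(1)/T(b)=\Theta(\min\{b,d\}).$$
The plateau cannot extend to $b=d^2$. The $d(d+1)/2$ values $f(e_i)$ and $f(e_i+e_l)$, $i<l$, determine $A$ in one round.

**A matching algorithm.** The upper bound is the known polynomial sampler (see Chewi et al., 2024), run with finite differences. Since $(Ax)_i=\frac12(f(x+e_i)-f(x-e_i))$, a product $Ax$ costs $\lceil2d/b\rceil$ rounds.

Put $w=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le e^{-2/\sqrt\kappa}$, and write $\lambda\in[1,\kappa]$ as $(1-2xw+w^2)/(1-w)^2$ with $|x|\le1$. The Legendre polynomials $L_i$ satisfy $|L_i(x)|\le1$ and
$$\lambda^{-1/2}=(1-w)\sum_{i\ge0}L_i(x)w^i.$$
The first $q$ terms form a polynomial $p(\lambda)$ with $|\sqrt\lambda\,p(\lambda)-1|\le\sqrt\kappa\,w^q$. Output $p(A)g$ with $g\sim\mathcal N(0,I)$. If $\sqrt\kappa\,w^q\le1/2$, its relative entropy to the target is at most $Cd\kappa w^{2q}$. By Pinsker's inequality, $q=O(\sqrt\kappa\log(\kappa d))$ suffices.

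This proves the upper bound in Theorem 1. It also shows that Theorem 2 is tight up to a factor $\log d$.

**Comparison to gradient queries.** Dividing our query bounds by $d$ recovers the two bounds of Chewi et al. (2024). Theorem 1 also shows that $d^{1-\beta}$ gradients per round save at most a constant factor over one gradient per round.

## 6 The Depth of an Algorithm

### 6.1 The hard instance

Let $\sigma^2=2/d$, and let $W$ be $\sigma$ times a standard Gaussian element of $\mathbb S^d$. Its spectrum approximately fills $[-2,2]$. Define
$$\theta=e^{-4/\sqrt\kappa},\qquad A=(1+\theta^2)I-\theta W,\qquad H(z)=\big((1+z^2)I-zW\big)^{-1}.$$
Queries to $A$ are equivalent to queries to $W$, and $A^{-1}=H(\theta)$.

For the direction $u$ of an exact sample, we will see that $u^\top H(z)u\approx1/(1-\theta z)$. The Taylor coefficients $\theta^i$ of this function remain detectable up to $i\asymp\sqrt\kappa\log d$. For the output of an algorithm, the coefficients become negligible at $i=O(\min\{r,m/d\})$.

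To make this precise, set
$$a=\beta/100,\qquad j=\lceil a\sqrt\kappa\log d\rceil.$$
For large $d$ we have $2j\le d^a$. Since $T(b)\ge T(1)/b$, it suffices to rule out valid algorithms in two regimes:

- **(S)** $b=1$ and $r\le10^{-6}dj$;
- **(P)** $b\le d^{2-\beta}$ and $r<j/2$.

All $o(1)$ terms refer to $d\to\infty$ at fixed $\beta$, uniformly in $\kappa$ and the algorithm.

### 6.2 What the answers reveal

Let $\mathcal F$ be generated by the answers. Complete the queries to an $\mathcal F$-measurable orthonormal basis $(M_s)$ of $\mathbb S^d$. By Lemma 1, $W=\sigma\sum_sg_sM_s$ with independent standard Gaussians $g_s$, of which the first $m$ are observed. Put
$$R=\sigma\sum_{s\le m}g_sM_s,\qquad D=\sigma^2\sum_{s\le m}M_s^2,\qquad t=\operatorname{tr}D=\frac{2m}d,\qquad G(z)=\mathbb E[H(z)\mid\mathcal F].$$
The matrices $R$ and $D$ nearly determine $G$.

**Lemma 2.** Let $z$ be non-real with $|z|<1$, and let $\Lambda=\Lambda(z)=\frac{|z|}{|\operatorname{Im}z|(1-|z|^2)}$. Then $\|H(z)\|\le\Lambda$, and almost surely
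$$\big\|(I-zR+z^2D)G(z)-I\big\|\le C\Lambda^5\,\frac{1+\sqrt t+\|R\|_F}{\sqrt d}.\tag{1}$$
Moreover, for every $\mathcal F$-measurable unit vector $u$,
$$\mathbb E\big|u^\top(H(z)-G(z))u\big|\le\sigma\Lambda^2,\qquad\mathbb E\big|\tfrac1d\operatorname{tr}H(z)-1\big|\le C\Lambda^4/\sqrt d.\tag{2}$$

**Key observation.** The order in which the answers arrive forces an approximate triangular factorization of the matrix in (1).

**Lemma 3.** In regimes (S) and (P), there is an $\mathcal F$-measurable real matrix $V$ with $V^{r+1}=0$ such that, with probability at least $8/9-o(1)$,
$$\|V\|_F^2\le9t\qquad\text{and}\qquad\|R-V-V^\top\|+\|D-V^\top V\|\le d^{-\beta/10}.$$

**Consequences.** The two lemmas give $G(z)\approx(I-zV)^{-1}(I-zV^\top)^{-1}$. This is a polynomial of degree at most $2r$, which handles regime (P). In regime (S), we bound its coefficients with a classical inequality of Carleman.

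**Lemma 4.** If $V$ is nilpotent, then $\|(I-zV)^{-1}\|^2\le\exp(1+|z|^2\|V\|_F^2)$ for all $z\in\mathbb C$.

*Proof.* Let $s_1\ge\dots\ge s_d$ be the singular values of $I-zV$. Their product is $1$. Since $\operatorname{tr}V=0$, their squares sum to $d+|z|^2\|V\|_F^2$. Hence
$$s_d^{-2}=\prod_{i<d}s_i^2\le\exp\sum_{i<d}(s_i^2-1)\le\exp(1+|z|^2\|V\|_F^2).\qquad∎$$

## 7 Conclusion

We determined the trade-off between rounds and batch size for gradient-free Gaussian sampling, and the query complexity of gradient-free log-concave sampling at fixed condition number. We leave open whether the factor $\log d$ persists for $\kappa$ beyond a small power of $d$. For non-Gaussian targets with growing $\kappa$ or $b$, our results are lower bounds only.

## A Proof of Theorem 1

### A.1 Overview and Tools

We prove Lemmas 2 and 3, and then build a test that separates exact samples from outputs of the algorithm. Besides the Gaussian Poincaré inequality, we use three known facts.

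**(F1)** Let $g_s$ be independent standard Gaussians, and let $B_s\in\mathbb S^d$ be bounded functions of $g_1,\dots,g_{s-1}$. Then
$$\Pr\Big[\Big\|\sum g_sB_s\Big\|\ge x,\ \Big\|\sum B_s^2\Big\|\le v\Big]\le2d\,e^{-x^2/(2v)}.$$
This is the master tail bound of Tropp (2011), applied with $\mathbb Ee^{gB}=e^{B^2/2}$.

**(F2)** If $\xi\sim\mathcal N(0,\Sigma)$, then $\big|\|\xi\|^2-\operatorname{tr}\Sigma\big|\le2\|\Sigma\|_F\sqrt x+2\|\Sigma\|x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000).

**(F3)** $\Pr[\|W\|>2+x]\le2e^{-dx^2/4}$ (Davidson and Szarek, 2001).

We also use that every orthonormal basis of $\mathbb S^d$ satisfies
$$\sigma^2\sum_sM_sXM_s=\frac{(\operatorname{tr}X)I+X^\top}{d}.\tag{3}$$
For $X\succeq0$, each partial sum is dominated by the full sum. In particular, $0\preceq D\preceq2I$.

### A.2 The Posterior Resolvent

The proof applies the usual integration by parts for Gaussian matrices (as in Haagerup and Thorbjørnsen, 2005) to the unobserved part $W^\perp=W-R$.

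*Proof of Lemma 2.* Put $\zeta=z+1/z$. Then $zH=(\zeta I-W)^{-1}$, so $\|H\|\le1/(|z||\operatorname{Im}\zeta|)=\Lambda$. Note that $\Lambda\ge1$.

The derivative of $H$ in direction $M$ is $zHMH$. Thus $W\mapsto H$ is $\Lambda^2$-Lipschitz in Frobenius norm. For any $\mathcal F$-measurable linear map $\mathcal A$ on matrices, the Poincaré inequality, applied to each coordinate, gives
$$\mathbb E\big[\|\mathcal A(H-G)\|_F^2\mid\mathcal F\big]\le\sigma^2\Lambda^4\|\mathcal A\|_{\rm HS}^2.\tag{4}$$
This proves the first part of (2).

Define $\Psi(X)=\sigma^2\sum_{s>m}M_sXM_s$. Integration by parts gives $\mathbb E[W^\perp H\mid\mathcal F]=z\,\mathbb E[\Psi(H)H\mid\mathcal F]$. Hence
$$\big((1+z^2)I-zR\big)G-z^2\,\mathbb E[\Psi(H)H\mid\mathcal F]=I.\tag{5}$$
By orthogonal invariance, $\mathbb EH=hI$ for a scalar $h$. We split
$$\Psi(H)=h\Psi(I)+\Psi(G-hI)+\Psi(H-G)$$
and bound the last two terms.

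The tensors $M_s\otimes M_s$ are orthonormal, so $\|\Psi\|_{\rm HS}^2\le\sigma^4d^2=4$. By (4), the conditional mean of $\|\Psi(H-G)\|$ is at most $2\sigma\Lambda^2$.

Next, let $R'=\sigma\sum_{s\le m}g_s'M_s$ with fresh Gaussians $g_s'$. Given $\mathcal F$, the matrix $R'+W^\perp$ has the unconditional law of $W$. The Lipschitz bound therefore gives
$$\|G-hI\|_F\le\Lambda^2(\|R\|_F+\sqrt t).$$
For real symmetric $X$ we have $-\Psi(|X|)\preceq\Psi(X)\preceq\Psi(|X|)$, so (3) yields $\|\Psi(X)\|\le2\|X\|_F/\sqrt d$. We apply this to the real and imaginary parts of $G-hI$. Then (5) becomes
$$\big\|\big((1+z^2)I-zR-z^2h\Psi(I)\big)G-I\big\|\le C\Lambda^3\,\frac{1+\sqrt t+\|R\|_F}{\sqrt d}.\tag{6}$$

To identify $h$, use (6) with $m=0$. There $G=hI$ and $\Psi(I)=(1+1/d)I$, so
$$|(h-1)(1-z^2h)|\le C\Lambda^3/\sqrt d.$$
The imaginary part of $zh=\frac1d\mathbb E\operatorname{tr}(\zeta I-W)^{-1}$ has the sign of $\operatorname{Im}z$, while that of $1/z$ has the opposite sign. Thus
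$$|1-z^2h|=|z|\,|1/z-zh|\ge|\operatorname{Im}z|/|z|\ge1/\Lambda.$$
It follows that $|h-1|\le C\Lambda^4/\sqrt d$. Together with (4) for $m=0$, this proves the second part of (2). Substituting this bound and $\Psi(I)=(1+1/d)I-D$ into (6) proves (1). ∎

### A.3 The Triangular Factor

*Proof of Lemma 3.* Let $Y_i$ and $\Delta_i$ be the contributions of round $i$ to $R$ and $D$, and put $D_i=\sum_{l\le i}\Delta_l$. The matrix $D_i$ is known before the answers of round $i$ arrive. Set $\delta=d^{-\beta/4}$.

**Construction.** Start with $V_0=P_0=0$, and write $\bar P=I-P$. In round $i$, let $E_i$ be the spectral projection of
$$\bar P_{i-1}\big(D_i+V_{i-1}V_{i-1}^\top\big)\bar P_{i-1}$$
onto the eigenvalues above $\delta^2$. Define
$$P_i=P_{i-1}+E_i,\qquad N_i=\bar P_iY_iP_i,\qquad V_i=V_{i-1}+N_i,\qquad V=V_r.$$
The $P_i$ are increasing projections, and $P_i$ is known before the answers of round $i$. By construction,
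$$\bar P_iD_i\bar P_i\preceq\delta^2I,\qquad\|\bar P_iV_{i-1}\|\le\delta.\tag{7}$$
With respect to $E_1,\dots,E_r,\bar P_r$, the matrix $V$ is strictly block lower triangular. Hence $V^{r+1}=0$.

**Rank.** The $N_i$ are martingale differences, so $\mathbb E\|V\|_F^2\le t$. The event $\mathcal E=\{\|V\|_F^2\le9t\}$ thus has probability at least $8/9$.

Since $E_i\bar P_l=0$ for $l\ge i$, we have $E_iV_{i-1}=E_iV$. Therefore
$$\delta^2\operatorname{rank}E_i\le\operatorname{tr}(E_iD)+\|E_iV\|_F^2.$$
Summing over $i$ gives $p:=\operatorname{rank}P_r\le10t/\delta^2$ on $\mathcal E$. So on $\mathcal E$:

- in regime (S), $t\le d^a$ and $p\le10d^{a+\beta/2}$;
- in regime (P), $r\le d^a$, $t\le2d^{1-\beta+a}$ and $p\le20d^{1-\beta/2+a}$.

**Error terms.** Let $K_i$ be the mean of $N_i^\top N_i$ given the earlier rounds. Then
$$R-V-V^\top=Z_1+Z_2,\qquad V^\top V-D=Z_3+Z_3^\top+Z_4+Z_5,$$
where
$$Z_1=\sum_iP_iY_iP_i,\qquad Z_2=\sum_i\bar P_iY_i\bar P_i,\qquad Z_3=\sum_iV_{i-1}^\top N_i,$$
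$$Z_4=\sum_i(N_i^\top N_i-K_i),\qquad Z_5=\sum_iK_i-D.$$
Put $\gamma=d^{-\beta/9}$. It suffices to show that on $\mathcal E$, outside an event of probability $o(1)$, each term has norm $O(\gamma\sqrt{\log d})$.

**Two variance bounds.** In sums over $s\le m$, let $P$ denote the projection of the round that contains query $s$. Define
$$\Gamma_1=\sigma^2\sum_s(PM_sP)^2,\qquad\Gamma_2=\sum_i\bar P_i\Delta_i\bar P_i.$$
In regime (P), (3) and (7) give $\|\Gamma_1\|\le r(p+1)/d$ and $\|\Gamma_2\|\le r\delta^2$.

In regime (S), the map $M\mapsto P_rMP_r$ is an orthogonal projection of rank at most $p^2$. By Bessel's inequality,
$$\|\Gamma_1\|\le\operatorname{tr}\Gamma_1\le\sigma^2\sum_s\|P_rM_sP_r\|_F^2\le2p^2/d.$$
Using $\bar P_i\bar P_l=\bar P_i$ for $l\le i$, and then (7), we also get
$$\|\Gamma_2\|_F^2\le2\sum_i\big\langle\bar P_iD_i\bar P_i,\ \bar P_i\Delta_i\bar P_i\big\rangle\le2\delta^2t.$$
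In both regimes, $\|\Gamma_1\|,\|\Gamma_2\|\le\gamma^2$ on $\mathcal E$ for large $d$.

**The terms $Z_1,Z_2,Z_5$.** The martingales $Z_1$ and $Z_2$ have the form in (F1), with sums of squares dominated by $\Gamma_1$ and $\Gamma_2$. On $\mathcal E$, both have norm at most $2\gamma\sqrt{\log d}$, except with probability $4/d$.

For a unit vector $v$, consider the stacked vectors $x=(\sigma M_sv)_s$ and $x'=(\sigma\bar PM_sPv)_s$. Then $\|x\|^2=v^\top Dv\le2$ and $v^\top Z_5v=\|x'\|^2-\|x\|^2$. Moreover,
$$x-x'=(\sigma PM_sPv)_s+(\sigma M_s\bar Pv)_s,$$
and the two summands have squared norms $v^\top\Gamma_1v$ and $v^\top\Gamma_2v$. Thus $\|x-x'\|\le2\gamma$, and $\|Z_5\|\le10\gamma$.

**The terms $Z_3,Z_4$ in regime (S).** Each round has one query. Orthogonality of martingale differences and (7) give
$$\mathbb E\|Z_3\|_F^2\le\delta^2t,\qquad\mathbb E\|Z_4\|_F^2\le2\sigma^4m=4t/d.$$
Both are $o(\gamma^2)$, so Markov's inequality applies.

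**The terms $Z_3,Z_4$ in regime (P).** By (F1) and $\Delta_i\preceq2I$, all $\|Y_i\|$ are at most $4\sqrt{\log d}$ with probability $1-o(1)$. Then (7) gives $\|Z_3\|\le4r\delta\sqrt{\log d}=o(\gamma)$.

Now condition on the rounds before $i$. For a unit vector $v$, the vector $N_iv$ is a centered Gaussian whose covariance has norm at most $\sigma^2$ and trace at most $2$. Take a $1/4$-net of the unit sphere in the range of $P_i$, of size at most $9^{\operatorname{rank}P_i}$. Apply (F2) at each point with $x=3\operatorname{rank}P_i+2\log d$. Except with probability $2/d^2$,
$$\|N_i^\top N_i-K_i\|\le C\sqrt{(\operatorname{rank}P_i+\log d)/d}.$$
A union bound over the rounds gives $\|Z_4\|\le Cr\sqrt{(p+\log d)/d}=o(\gamma)$ on $\mathcal E$. ∎

### A.4 Concluding the Proof

**The instance is admissible.** For $\kappa\ge2$ we have $\theta\ge e^{-3}$ and $1-\theta\ge1/\sqrt\kappa$. By (F3), the event
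$$\mathcal G=\{\|W\|\le2+(1-\theta)^2/10\}$$
has probability $1-o(1)$. On $\mathcal G$, the spectrum of $A$ lies between $0.9(1-\theta)^2$ and $(1+\theta)^2+0.1(1-\theta)^2$. Since
$$\Big(\frac{1+\theta}{1-\theta}\Big)^2=\coth^2(2/\sqrt\kappa)\le1+\kappa/4,$$
the ratio of these endpoints is at most $\kappa$. So a fixed multiple of $A$ satisfies Assumption 1. The test below is scale invariant, and we ignore this multiple. Note that $\|A^{-1}\|\le2\kappa$ on $\mathcal G$.

**The test.** Let $n=2j\le d^a$, $\rho=1-1/n$, and $z_l=\rho e^{\mathrm i\pi(2l+1)/n}$ for $0\le l<n$. Because $n$ is even, $|\operatorname{Im}z_l|\ge\rho\sin(\pi/n)\ge1/n$. Hence $\Lambda(z_l)\le n^2\le d^{2a}$. Define
$$\mathcal LF=\frac1n\sum_{l=0}^{n-1}z_l^{-j}F(z_l),$$
and note that $|z_l^{-j}|\le2$. If $F=\sum_iF_iz^i$ has radius of convergence greater than $\rho$, then
$$\mathcal LF=\sum_{q\ge0}(-\rho^n)^qF_{j+qn}.\tag{8}$$
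We say that $(W,X)$ *passes* if $\mathcal G$ holds and
$$|X^\top(\mathcal LH)X|>\theta^j\|X\|^2/4.$$
Our choice of $j$ ensures $\theta^j\ge e^{-3}d^{-4a}$.

**An exact sample passes.** On $\mathcal G$, let $X\sim\mathcal N(0,A^{-1})$. Write $\mathbb E_{\mathcal G}$ for expectation restricted to $\mathcal G$.

Put $z'=\theta+\mathrm id^{-1/10}$. Then $\Lambda(z')\le2\sqrt\kappa\,d^{1/10}$. On $\mathcal G$ we have $\|H(z')^{-1}-A\|\le Cd^{-1/10}$, and hence $\|H(z')-A^{-1}\|\le C\kappa^2d^{-1/10}$. By (2),
$$\mathbb E_{\mathcal G}\big|\tfrac1d\operatorname{tr}A^{-1}-1\big|\le Cd^{2a-1/10}.\tag{9}$$
The resolvent identity gives
$$H(z)A^{-1}=\frac{zH(z)-\theta A^{-1}}{(z-\theta)(1-\theta z)}.$$
At $z=z_l$, the denominator has modulus at least $n^{-2}$. Given $W$, the variable $X^\top H(z_l)X$ has mean $\operatorname{tr}(H(z_l)A^{-1})$ and variance at most $Cd^{1+6a}$. Combining these facts with (2) and (9),
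$$\mathbb E_{\mathcal G}\Big|\frac1dX^\top H(z_l)X-\frac1{1-\theta z_l}\Big|\le Cd^{4a-1/10}=o(\theta^j),$$
where we used $a\le1/200$. By (8),
$$\mathcal L\frac1{1-\theta z}=\frac{\theta^j}{1+(\rho\theta)^n}\ge\frac{\theta^j}2.$$
Finally, (9) and Chebyshev's inequality give $\|X\|^2\le3d/2$ with probability $1-o(1)$. So an exact sample passes with probability $1-o(1)$.

**The algorithm fails.** The output $X=0$ does not pass, so let $u=X/\|X\|$. Since $\mathbb E\|R\|_F^2=t\le2d^{1-\beta+a}$, the fraction in (1) is at most $d^{-\beta/4}$ with probability $1-o(1)$. Assume this and the event of Lemma 3.

Put $Q(z)=(I-zV^\top)(I-zV)$. At every $z_l$,
$$\|QG-I\|\le d^{2a-\beta/10}+Cd^{10a-\beta/4}\le2d^{-8a}.$$
Since $Q^{-1}=G(QG)^{-1}$, it follows that $\|Q^{-1}-G\|\le4d^{-6a}$. Consider the polynomial $F(z)=u^\top Q(z)^{-1}u$. By the first part of (2) and Markov's inequality, outside a further event of probability $o(1)$,
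$$|u^\top(\mathcal LH)u|\le|\mathcal LF|+o(\theta^j).$$

In regime (P), $\deg F\le2r<j$, so $\mathcal LF=0$ by (8).

In regime (S), $e^8\|V\|_F^2\le18e^8m/d\le j/2$. Lemma 4 bounds $|F|$ by $e^{1+j/2}$ on the circle $|z|=e^4$. Cauchy's estimate and (8) give
$$|\mathcal LF|\le\sum_{i\ge j}e^{1+j/2-4i}\le2e^{1-7j/2}.$$
This is $o(\theta^j)$, because $\theta\ge e^{-3}$ and $j\to\infty$.

In both regimes, the output passes with probability at most $1/9+o(1)$. This holds for each seed, and hence on average over the seed. A valid algorithm would pass with probability at least $1/2-o(1)$. Therefore
$$T(b)\ge\max\{j/2,\ 10^{-6}dj/b\}.$$
With the upper bound of Section 5, this proves Theorem 1. ∎

## B Proof of Theorem 2

We use many independent blocks of size about $\sqrt\kappa$. An exact sample identifies blocks whose smallest eigenvalue is unusually large. A volume argument shows that few queries cannot do so.

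### B.1 One Block

Let $\mathcal K=\{S\in\mathbb S^k:\|S\|\le1\}$ and $\nu=k(k+1)/2$.

**Lemma 5.** If $0<\tau<1$ and $S$ is uniform on $(1-\tau)\mathcal K$, then $\mathbb E\operatorname{tr}(I\pm S)^{-1}\le\sqrt{2\nu/\tau}$.

*Proof.* Put $\zeta=1/(1-\tau)$, so that $U=\zeta S$ is uniform on $\mathcal K$. Let $J=(\zeta I-U)^{-1}$, and consider the vector field
$$v(U)=(I-U^2)J=\zeta I+U-(\zeta^2-1)J.$$
At almost every boundary point of $\mathcal K$, the outer normal is $\pm ww^\top$ for a unit vector $w$ with $Uw=\pm w$. There $w^\top v(U)w=0$, so the divergence theorem gives $\mathbb E\operatorname{div}v=0$.

The derivative of $J$ in direction $M$ is $JMJ$. By (3) in dimension $k$,
$$\operatorname{div}v=\nu-\tfrac12(\zeta^2-1)\big((\operatorname{tr}J)^2+\operatorname{tr}J^2\big).$$
Since $(I-S)^{-1}=\zeta J$, we obtain
$$\mathbb E\big(\operatorname{tr}(I-S)^{-1}\big)^2\le\frac{2\nu\zeta^2}{\zeta^2-1}\le\frac{2\nu}\tau.$$
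Jensen's inequality and the symmetry $S\mapsto-S$ finish the proof. ∎

### B.2 Many Blocks

We do not optimize constants. Set $L=10^6$, $q=e^{-2L}/2$, $\ell=\lceil400/q\rceil$, and
$$k=\big\lfloor\min\{\sqrt{\kappa/3},\ d/(2\ell^2)\}\big\rfloor.$$
If $d$ is large and $\nu<2L$, then $\kappa$ is bounded by an absolute constant, and the claim follows from Theorem 1. So assume $\nu\ge2L$, and put $B=\lfloor d/(2k\ell)\rfloor\ge\ell$.

Draw $S_1,\dots,S_B$ independently and uniformly from $\mathcal K$, and define
$$A_i=(1+1/\nu)I_{2k}+\operatorname{diag}(S_i,-S_i).$$
Let $A$ be block diagonal, with $\ell$ copies of each $A_i$, padded with an identity block. Its spectrum lies in $[1/\nu,\,2+1/\nu]$, and $2\nu+1\le3k^2\le\kappa$. Thus $A$ is admissible after a fixed rescaling. A query to $A$ amounts to one linear query to $(S_1,\dots,S_B)$.

**The test.** For $X\in\mathbb R^d$, let $X_i$ collect the coordinates of the $\ell$ copies of $A_i$. Call block $i$

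- *flagged* if $\|X_i\|^2/\ell\le\nu/100$;
- *interior* if $\|S_i\|\le1-48/\nu$.

The test passes if at least $qB/2$ blocks are flagged and at least half of the flagged blocks are interior.

**An exact sample passes.** Given $S_i$, the variable $\|X_i\|^2/\ell$ has mean $\mu_i=\operatorname{tr}A_i^{-1}$ and variance at most $2\mu_i^2/\ell$.

The event $\|S_i\|\le1-L/\nu$ has probability $(1-L/\nu)^\nu\ge2q$. Conditionally on it, Lemma 5 gives $\mathbb E\mu_i\le\nu\sqrt{8/L}\le\nu/200$. By Markov's inequality, each block is flagged with probability at least $q$. The blocks are independent. By Chebyshev's inequality, fewer than $qB/2$ are flagged with probability at most $4/(qB)\le0.01$.

If block $i$ is not interior, then $\mu_i>\nu/49$. Flagging it requires $\|X_i\|^2/\ell<\mu_i/2$, which has probability at most $8/\ell$. So more than $qB/4$ blocks are flagged and not interior with probability at most $32/(q\ell)\le0.08$. Hence the test passes with probability at least $0.9$.

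**The algorithm fails.** Suppose it makes $m\le qB\nu/8$ queries. Condition on the seed and the answers. This fixes the set $\mathcal J$ of flagged blocks, and we may assume $|\mathcal J|\ge qB/2$. By Lemma 1, the tuple $S=(S_1,\dots,S_B)$ is uniform on $\mathcal K^B\cap\mathcal H$, where $\mathcal H$ is an affine space of codimension $m$.

Fix $\mathcal J'\subseteq\mathcal J$ with $|\mathcal J'|\ge|\mathcal J|/2$. Let $\mathcal U$ be the space of directions of $\mathcal H$ that are supported on the blocks in $\mathcal J'$. Then
$$\dim\mathcal U\ge|\mathcal J'|\nu-m\ge|\mathcal J|\nu/4.$$
Consider a nonempty slice of $\mathcal K^B\cap\mathcal H$ parallel to $\mathcal U$, and fix a point $S^0$ in it. The dilation
$$S\mapsto S+\frac{24}\nu(S-S^0)$$
changes only the blocks in $\mathcal J'$, each by at most $48/\nu$ in operator norm. It therefore maps the part of the slice where all these blocks are interior back into the slice. That part has relative volume at most
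$$(1+24/\nu)^{-\dim\mathcal U}\le e^{-3|\mathcal J|}.$$
By Fubini's theorem and a union bound over $\mathcal J'$, the test passes with probability at most $(2e^{-3})^{|\mathcal J|}<0.1$.

The two passing probabilities differ by more than $1/2$, so the algorithm is not valid. We conclude that
$$T(1)>qB\nu/8\ge c\,dk\ge c'\min\{d\sqrt\kappa,\ d^2\}$$
for an absolute constant $c'>0$. ∎
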